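# Small linear programs on which linear fractional pricing meets its super-geometric bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouarab, Desaulniers and Desrosiers solve a linear program through a sequence of linear fractional pricing problems. They prove that $k$ iterations multiply the minimum reduced cost by at most $(1-r^{1/k})^k$, where $r$ is the ratio of the first to the last sum of the variables. We show that this bound cannot be improved, even on programs with only $O(\log k)$ variables. For every $k\ge1$ and $r\in(0,1)$, we construct a bounded program with real data and $6\lceil\log_2(k+1)\rceil$ variables on which the bound is an equality when ties go to the smallest sum. Equality requires ties, but a perturbed program comes arbitrarily close to it under every tie-breaking rule. With a fixed number $m$ of rows and with $n$ columns, equality is possible for every $r$ up to $k$ of order $n^{\lceil m/3\rceil}$, and the worst-case number of iterations on bounded programs is $\Theta(n^{\lceil m/2\rceil})$. The main tool is an extended formulation based on corner cutting.

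**Key Words:** Linear fractional pricing, Newton–Dinkelbach method, worst-case example, extended formulation, corner cutting.

## 1 Introduction

This paper examines how far the convergence analysis of *Algorithm LFP*, the primal algorithm of Bouarab, Desaulniers and Desrosiers [4], can be improved. Let $\mu^i$ be the minimum reduced cost and $s^i$ the sum of the variables at iteration $i$. The main result of [4] states that, as long as $\mu^{k+1}<0$,

$$\frac{\mu^{k+1}}{\mu^1}\le(1-r^{1/k})^k,\qquad r=\frac{s^1}{s^{k+1}}. \tag{1}$$

The size of the program does not appear in (1). An example with one column per iteration is easy to build, but it leaves room for a much better rate once $k$ exceeds the number of columns. We rule this out. Our results concern programs in standard form with real data, a bounded feasible region and a nonzero right-hand side.

- For every $k\ge1$ and $r\in(0,1)$, bound (1) is attained with $6\lceil\log_2(k+1)\rceil$ variables when ties go to the smallest sum. At least $\log_2(k+1)$ variables are necessary. A program of the same size comes within any factor $1-\varepsilon$ of (1) under every tie-breaking rule.
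- The same examples can be built with at most $m$ rows and $n$ columns whenever $n\ge6L$ and $k\le(n/(6L))^L$, where $L=\lceil m/3\rceil$.
- For fixed $m$, the worst-case number of iterations is $\Theta(n^{\lceil m/2\rceil})$. In terms of the encoding length $\mathcal L$ of a rational program it is $\Theta(\mathcal L)$, and $\Theta(\mathcal L/\log\mathcal L)$ if the sum of the variables varies by a factor of at most 3 over the feasible region.

The difficulty is that equality in (1) leaves no freedom. It forces the sums and costs of the iterates onto one specific polygonal line, which must then be described exactly by a small program. Reflections give such descriptions for evenly spaced points on a conic, but our points lie on a conic only for two values of $r^{1/k}$. In place of reflections, we repeatedly cut the corners of a triangle and identify the opposite vertices of the resulting hexagon.

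Section 2 recalls the algorithm and interprets it in the plane. Section 3 discusses earlier work. Section 4 characterizes equality, bounds the number of iterations, and reduces the construction of examples to that of formulations. Section 5 builds these formulations and proves the main results. Section 6 concludes.

## 2 The pricing step in the plane

Consider the linear program $LP$

$$z^\star:=\min\{\mathbf c^\top\mathbf x\mid \mathbf x\in X\},\qquad X:=\{\mathbf x\ge\mathbf 0\mid\mathbf A\mathbf x=\mathbf b\},$$

where $\mathbf A\in\mathbb R^{m\times n}$ has columns $\mathbf a_1,\dots,\mathbf a_n$.

**Assumption.** Throughout, $X$ is nonempty and bounded and $\mathbf b\ne\mathbf 0$. The sum $\mathbf 1^\top\mathbf x$ therefore ranges over an interval $[s_{min},s_{max}]$ with $s_{min}>0$.

**Notation.** Superscripts on $\mathbf x$, $s$, $z$ and $\mu$ count iterations, and the other numerical superscripts are powers. A *sequence* is a function on $\mathbb Z$. Inequalities between sequences hold entry by entry.

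### 2.1 The algorithm

Algorithm LFP starts from a solution $\mathbf x^0\in X$ of cost $z^0$. Iteration $i\ge1$ computes

$$\mu^i:=\min_{\mathbf x\in X}\frac{\mathbf c^\top\mathbf x-z^{i-1}}{\mathbf 1^\top\mathbf x}\le0. \tag{2}$$

If $\mu^i=0$, then $\mathbf x^{i-1}$ is optimal and the algorithm stops. Otherwise we call the iteration *improving*. It selects a minimizer $\mathbf x^i$, whose sum $s^i$ and cost $z^i$ satisfy

$$z^i=z^{i-1}+\mu^is^i. \tag{3}$$

We recall the proof of (1), because we need its equality case. Suppose that iteration $i+1$ is improving. Evaluating the ratio in (2) at $\mathbf x^{i+1}$ and using (3) gives $\mu^i\le\mu^{i+1}+\mu^is^i/s^{i+1}$, that is,

$$0<\frac{\mu^{i+1}}{\mu^i}\le1-\frac{s^i}{s^{i+1}}. \tag{4}$$

Equality holds if and only if $\mathbf x^{i+1}$ is also a minimizer at iteration $i$. To obtain (1), multiply (4) over $i=1,\dots,k$. Then apply Jensen's inequality to the strictly concave function $\tau\mapsto\ln(1-e^\tau)$ at the points $\ln(s^i/s^{i+1})<0$.

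### 2.2 Interpretation

The *shadow* of $LP$ is the polygon

$$\Pi:=\{(\mathbf 1^\top\mathbf x,\ \mathbf c^\top\mathbf x)\mid\mathbf x\in X\}.$$

Iteration $i$ draws the line through $(0,z^{i-1})$ that supports $\Pi$ from below. Its slope is $\mu^i$, and $(s^i,z^i)$ is a point of contact. The possible values of $(\mu^i,s^i,z^i)$ thus depend only on $\Pi$ and $z^0$.

## 3 Related works

### 3.1 The Newton–Dinkelbach method

The minimum in (2) is a concave decreasing function of $z^{i-1}$ with root $z^\star$, and (3) is a Newton step on this function. Algorithm LFP is therefore an instance of Dinkelbach's method [8]. In that setting, inequality (4) appears in Radzik [15], see also Dadush et al. [7, Lemma 3.1]. For linear fractional objectives over 0–1 vectors, the number of iterations is polynomial in the dimension [15]. Matsui et al. [12] bound it by the logarithm of the dimension times the largest integer coefficient, up to a constant factor.

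The closest lower bound that we know is due to Wang, Chen and Xia [18]. For concave decreasing functions with slopes in a fixed range, they show that the best worst-case error after $k$ oracle queries lies between $(c/k)^k$ and $(C/k)^k$, for constants $0<c<C$. Their lower bound applies to every deterministic method. It leaves a gap that is exponential in $k$, and its hard function is a sum of more than $k$ terms. Our examples concern only Algorithm LFP, but they leave no gap and have $O(\log k)$ variables.

### 3.2 Large shadows and small formulations

Linear programs can have exponentially large shadows [14]. In fixed dimension $d$, Amenta and Ziegler [1] show that the largest shadow of a polytope with $n$ facets has $\Theta(n^{\lfloor d/2\rfloor})$ vertices. A large shadow is not enough here, because one iteration may pass over many vertices.

Describing a *prescribed* polygon is harder. Every $N$-gon is a projection of a polytope with $O(N^{2/3})$ facets [17], while generic $N$-gons need at least $\sqrt{2N}$ facets [10]. Logarithmic size is known for regular polygons, by the work of Ben-Tal and Nemirovski [2], Kaibel and Pashkovich [11] and Fiorini et al. [10]. Bogomolov et al. [3] obtain it for the points $(i,i^2)$. These constructions all use reflections, and Section 5.1 adapts their idea to a hyperbola.

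### 3.3 Corner cutting

Chaikin's algorithm [5] refines a polygon by repeatedly cutting its corners. With weights that change from round to round, such schemes generate exponential B-splines, see Dyn and Levin [9]. Lemma 2 is an instance of this known fact. The step that we add is Lemma 3, which shows that three equations per round suffice to describe the refined polygon.

## 4 Basic properties

We first identify the only polygonal line on which (1) can be attained. For $q>1$, define the points $\mathbf p_i=(s_i,z_i)$, $i\in\mathbb Z$, by

$$\mathbf p_0=(1,0),\qquad\mathbf p_{i+1}=\bigl(qs_i,\ (q-1)z_i-1\bigr). \tag{5}$$

Then $s_i=q^i$ and $z_{i+1}-z_i=-(q-1)^i$. The segment from $\mathbf p_i$ to $\mathbf p_{i+1}$ has slope $\sigma_i=-(q-1)^{i-1}/q^i$. These slopes are negative and strictly increasing, and $\sigma_is_i=z_i-z_{i-1}$. Hence the affine function

$$\ell_i(s,z):=z-z_i-\sigma_i(s-s_i)=z-z_{i-1}-\sigma_is \tag{6}$$

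vanishes at $\mathbf p_i$ and $\mathbf p_{i+1}$ and is positive at every other $\mathbf p_j$.

**Proposition 1** *Suppose that $\mu^{k+1}<0$ and that (1) is an equality, and let $q=r^{-1/k}$. Then $\mathbf x^i$ and $\mathbf x^{i+1}$ are both minimizers at iteration $i$, for $1\le i\le k$. Moreover, for $1\le i\le k+1$, the map*

$$(s,z)\mapsto\Bigl(\frac{qs}{s^1},\ \frac{z-z^0}{z^0-z^1}\Bigr)$$

*sends $(s^i,z^i)$ to $\mathbf p_i$ and sends $\Pi$ into the half-plane $\ell_i\ge0$.*

**Proof.** Equality holds in every instance of (4), which gives the first claim. It also holds in Jensen's inequality, so $s^{i+1}=qs^i$ and $\mu^{i+1}=(1-1/q)\mu^i$. By (3), $z^{i+1}-z^i=(q-1)(z^i-z^{i-1})$, which identifies the images of the iterates. The supporting line of iteration $i$ is sent to the line through $(0,z_{i-1})$ and $\mathbf p_i$. By (6), this is the line $\ell_i=0$. □

The next proposition limits the length of any run.

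**Proposition 2** *The number of improving iterations is at most the number of vertices of $\Pi$, and hence at most $2^n$. If $LP$ has at most $m$ rows and $n$ columns and $L:=\lceil m/2\rceil\le n/2$, it is also at most $2\binom nL$.*

**Proof.** Consider the leftmost point of $\Pi$ on the supporting line of an improving iteration $i$. It is a vertex of $\Pi$, and its cost lies in $[z^i,z^{i-1})$. These intervals are disjoint, so the vertices are distinct. Each of them is the image of a vertex of $X$, and a vertex of $X$ is determined by its support.

For the last bound, let $Q\subset\mathbb R^{m+1}$ be the convex hull of the points $(\mathbf a_j,c_j)$, and let

$$K:=\{(\theta,\zeta)\in\mathbb R^2\mid(\theta\mathbf b,\zeta)\in Q\}.$$

By the Charnes–Cooper substitution $\mathbf y=\mathbf x/\mathbf 1^\top\mathbf x$ [6], the points of $K$ with $\theta>0$ are the points $(1/s,z/s)$ with $(s,z)\in\Pi$. A point with $\theta=0$ would give a ray of $X$, so by convexity $K$ has no other points. Thus $K$ is a projective image of $\Pi$ and has the same number of vertices. This number is at most 2 unless $K$ is two-dimensional, in which case it is at most the number of facets of $Q$.

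By the upper bound theorem [13], a $d$-dimensional polytope with $v$ vertices has at most

$$\binom{v-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{v-1-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}$$

facets. Here $v\le n$ and $d\le m+1$, so each term is at most $\binom nL$. □

Proposition 1 tells us what to build. For $q>1$ and an integer $N\ge1$, a *$(q,N)$-formulation* is a bounded polyhedron $U=\{\mathbf u\ge\mathbf 0\mid\mathbf M\mathbf u=\mathbf b\}$ with $\mathbf b\ne\mathbf 0$, together with an affine map $\mathbf u\mapsto(s(\mathbf u),z(\mathbf u))$, such that

- **(F1)** the image of $U$ contains $\mathbf p_0,\dots,\mathbf p_N$;
- **(F2)** $\ell_0,\dots,\ell_N$ are nonnegative on this image;
- **(F3)** $s(\mathbf u)\ge q^{-2N}$ on $U$.

For $0\le\eta<q^{-2N}$, let $\Pi_\eta:=\{(s(\mathbf u)-\eta,\ z(\mathbf u))\mid\mathbf u\in U\}$. Turning the first coordinate into the sum of the variables costs no row and no column.

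**Lemma 1** *The polygon $\Pi_\eta$ is the shadow of a linear program with the same numbers of rows and columns as $\mathbf M$.*

**Proof.** Since $\mathbf b\ne\mathbf 0$, every affine function agrees on $U$ with a linear one. Write $s(\mathbf u)-\eta=\mathbf f^\top\mathbf u$ on $U$, and let $\gamma>0$ be the minimum of $\mathbf f^\top\mathbf u/\mathbf 1^\top\mathbf u$ over $U$. The minimum of $(\mathbf f-\gamma\mathbf 1)^\top\mathbf u$ over $U$ is zero. By duality, there is a vector $\boldsymbol\pi$ with $\mathbf b^\top\boldsymbol\pi=0$ and $\mathbf d:=\mathbf f-\mathbf M^\top\boldsymbol\pi\ge\gamma\mathbf 1$. The variables $x_j:=d_ju_j$ then sum to $s(\mathbf u)-\eta$. Take $z(\mathbf u)$ as the objective. □

**Proposition 3** *Let $LP$ have shadow $\Pi_\eta$ for some $(q,N)$-formulation, and start from a solution of cost $z^0=0$, which exists by (F1). If $\eta=0$, break ties in favor of the smallest sum. If $\eta>0$, break them arbitrarily. Then*

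$$s^i=q^i-\eta,\qquad z^i=z_i,\qquad\mu^i=-\frac{(q-1)^{i-1}}{q^i-\eta},\qquad1\le i\le N. \tag{7}$$

**Proof.** Assume that $z^{i-1}=z_{i-1}$, and let $\sigma:=(z_i-z_{i-1})/(s_i-\eta)$. Since $0\le\eta<s_{i-1}$, we have $\sigma_{i-1}<\sigma\le\sigma_i$, with equality only for $\eta=0$. Write $\sigma=\lambda\sigma_{i-1}+(1-\lambda)\sigma_i$ with $0\le\lambda<1$. For $(s,z)$ in the image of $U$, (F2) gives

$$z-z_{i-1}-\sigma(s-\eta)=z-z_i-\sigma(s-s_i)=\lambda\ell_{i-1}(s,z)+(1-\lambda)\ell_i(s,z)\ge0.$$

Equality holds at $\mathbf p_i$. Hence $\mu^i=\sigma$, and the minimizers correspond to the points at which equality holds.

If $\eta>0$, then $\lambda>0$. Both $\ell_{i-1}$ and $\ell_i$ vanish at such a point, which must be $\mathbf p_i$. If $\eta=0$, such a point satisfies $\ell_i=0$ and $0\le\ell_{i-1}-\ell_i=(\sigma_i-\sigma_{i-1})(s-s_i)$. The one with the smallest sum is again $\mathbf p_i$. □

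## 5 Attaining the super-geometric bound

### 5.1 A special case

Let $\varphi=(1+\sqrt5)/2$. For $q=\varphi$ we have $q-1=1/\varphi$, and the points $\mathbf p_i=(\varphi^i,\varphi^2(\varphi^{-i}-1))$ lie on a hyperbola. Its symmetries give a formulation with very few rows.

**Proposition 4** *For all integers $B,L\ge1$, there is a $(\varphi,B^L)$-formulation with $2L-1$ rows and $(B+1)L$ columns.*

**Proof.** Let $\mathbf h(\tau):=(\varphi^\tau,\varphi^{-\tau})$. Take variables $u_{e,j}\ge0$ for $0\le e<L$ and $0\le j\le B$, and write $\mathbf w_e:=\sum_ju_{e,j}\mathbf h(jB^e)$. The constraints are

$$\sum_ju_{0,j}=1,\qquad\sum_ju_{e,j}\,\mathbf h\bigl((j\bmod2)B^e\bigr)=\mathbf w_{e-1}\quad(1\le e<L). \tag{8}$$

If $\mathbf w_{L-1}=(s,\zeta)$, the image of $\mathbf u$ is $(s,\varphi^2(\zeta-1))$. The entries of $\mathbf h$ are positive, so the variables are bounded, by induction on $e$. The first coordinate of $\mathbf w_e$ is at least that of $\mathbf w_{e-1}$, so $s\ge1$ and (F3) holds.

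For (F1), we show by induction that layers $0,\dots,e$ can produce $\mathbf w_e=\mathbf h(i)$ for every integer $0\le i\le B^{e+1}$. This is clear for $e=0$. For $e\ge1$, let $W=B^e$ and choose $0\le j<B$ with $jW\le i\le(j+1)W$. Write

$$\mathbf h(i)=u_{e,j}\,\mathbf h(jW)+u_{e,j+1}\,\mathbf h((j+1)W)$$

with nonnegative coefficients, and set the other variables of layer $e$ to zero. Let $\rho$ be the isometry of the real line that sends $jW$ to $(j\bmod2)W$ and $(j+1)W$ to $((j+1)\bmod2)W$. The correspondence $\mathbf h(\tau)\mapsto\mathbf h(\rho(\tau))$ extends to a linear map of the plane. Therefore (8) requires $\mathbf w_{e-1}=\mathbf h(\rho(i))$. This is possible because $\rho(i)$ is an integer in $[0,W]$.

For (F2), let $F_\tau(s,\zeta):=\varphi^{-\tau}s+\varphi^\tau\zeta$ for $\tau\in\mathbb Z+\frac12$. The value $F_\tau(\mathbf h(i))=\varphi^{i-\tau}+\varphi^{\tau-i}$ is an increasing function of $|i-\tau|$. We claim that

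$$F_\tau(\mathbf w_e)\ge\varphi^{1/2}+\varphi^{-1/2}\qquad\text{for all }\tau\in\mathbb Z+\tfrac12. \tag{9}$$

This is clear for $e=0$. For $e\ge1$, let $\tau'\in\mathbb Z+\frac12$ be the distance from $\tau$ to $2W\mathbb Z$. Then $|jW-\tau|\ge|(j\bmod2)W-\tau'|$ for every $j$. By (8), $F_\tau(\mathbf w_e)\ge F_{\tau'}(\mathbf w_{e-1})$, and the claim follows by induction. For $e=L-1$ and $\tau=i+\frac12$, inequality (9) is equivalent to $\ell_i\ge0$. □

**Corollary 1** *Let $I(m,n)$ be the largest number of improving iterations on a bounded program with $\mathbf b\ne\mathbf 0$ and at most $m$ rows and $n$ columns. If $L=\lceil m/2\rceil\le n/2$, then*

$$(\lfloor n/L\rfloor-1)^L\le I(m,n)\le2\binom nL.$$

*The lower bound holds under every tie-breaking rule. In particular, $I(m,n)=\Theta(n^{\lceil m/2\rceil})$ for fixed $m$.*

**Proof.** The upper bound is Proposition 2. For the lower bound, take $B=\lfloor n/L\rfloor-1$ in Proposition 4, and apply Lemma 1 and Proposition 3 with $\eta>0$. □

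With $\eta=0$, these programs attain (1), but only for $r=\varphi^{-k}$. Conics cannot take us much further. For $q\ne2$, a quadratic polynomial evaluated at $\mathbf p_i$ is a combination of the $i$-th powers of

$$1,\quad q,\quad q-1,\quad q^2,\quad q(q-1),\quad(q-1)^2.$$

These numbers are distinct unless $q\in\{\varphi,\varphi^2\}$. For $q=2$, it is a combination of $1,i,i^2,2^i,i2^i,4^i$. Hence six consecutive points $\mathbf p_i$ lie on a conic only if $q\in\{\varphi,\varphi^2\}$. The super-geometric regime, where $r$ is fixed and $k$ grows, requires $q=r^{-1/k}$ to tend to 1.

### 5.2 Arbitrary ratios

Fix any $q>1$. Let $\mathbf T$ be the linear map $(\omega,s,z)\mapsto(\omega,\ qs,\ (q-1)z-\omega)$, which sends $(1,\mathbf p_i)$ to $(1,\mathbf p_{i+1})$. Its eigenvalues are $1$, $q$ and $q-1$. For $t\ge0$, let $\mathbf T_t:=\mathbf T^{2^t}$, and write its characteristic polynomial as $\xi^3-\alpha_t\xi^2+\beta_t\xi-\delta_t$. Since the eigenvalues are positive,

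$$\alpha_t,\beta_t,\delta_t>0,\qquad\alpha_t\beta_t>\delta_t,\qquad\delta_{t+1}=\delta_t^2. \tag{10}$$

The *cutting operator* $C_t$ acts on a scalar or vector sequence $G$ by

$$(C_tG)(2i)=\beta_tG(i)+G(i+1),\qquad(C_tG)(2i+1)=\delta_tG(i)+\alpha_tG(i+1). \tag{11}$$

It is linear, and it preserves both inequalities and strict positivity. Define sequences $\mathbf v_t$ with values in $\mathbb R^3$ by

$$\mathbf v_0(0)=(1,\mathbf p_0),\qquad\mathbf v_{t+1}(0)=(\beta_t\mathbf I+\mathbf T_t^2)^{-1}\mathbf v_t(0),\qquad\mathbf v_t(i)=\mathbf T_t^i\,\mathbf v_t(0).$$

The matrix being inverted has positive eigenvalues. Note that $\mathbf v_0(i)=(1,\mathbf p_i)$.

**Lemma 2** *For $t\ge0$, we have $\mathbf v_t=C_t\mathbf v_{t+1}$. Moreover, if $N=2^D$ and $i\in\{0,1,2\}$, the vector $\mathbf v_D(i)=(\omega,s,z)$ satisfies $\omega>0$ and $q^{-2N}\le s/\omega\le q^{2N}$.*

**Proof.** Entries $2i$ and $2i+1$ of $C_t\mathbf v_{t+1}$ are

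$$\mathbf T_t^{2i}(\beta_t\mathbf I+\mathbf T_t^2)\mathbf v_{t+1}(0)\qquad\text{and}\qquad\mathbf T_t^{2i}(\delta_t\mathbf I+\alpha_t\mathbf T_t^2)\mathbf v_{t+1}(0).$$

The first is $\mathbf v_t(2i)$. The Cayley–Hamilton theorem gives $\delta_t\mathbf I+\alpha_t\mathbf T_t^2=\mathbf T_t(\beta_t\mathbf I+\mathbf T_t^2)$, so the second is $\mathbf v_t(2i+1)$.

Since $\mathbf T$ acts diagonally on the first two coordinates,

$$\omega=\prod_{t<D}\frac1{\beta_t+1},\qquad\frac s\omega=q^{Ni}\prod_{t<D}\frac{\beta_t+1}{\beta_t+q^{2^{t+1}}}.$$

Factor $t$ of the last product lies in $[q^{-2^{t+1}},1]$, which gives the bounds. □

Each round of cutting doubles the number of points. To keep the formulation small, we work with the three-dimensional spaces

$$\mathcal P_t:=\{g\mid g(i+3)=\delta_t\,g(i)\text{ for all }i\}.$$

A member of $\mathcal P_t$ is determined by any three consecutive entries. Say that a sequence $g$ has a *valley* at $a$ if $g(a)\le0$, $g(a-1)\ge0$ and $g(a+1)\ge0$. The construction rests on the following lemma.

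**Lemma 3** *Suppose that $g=C_tG$ has a valley at $a$. Then $G$ has a valley at $a':=\lceil a/2\rceil$. If $\tilde g\in\mathcal P_t$ agrees with $g$ at $a-1,a,a+1$, and $\tilde G\in\mathcal P_{t+1}$ agrees with $G$ at $a'-1,a',a'+1$, then*

$$C_t\tilde G\ge\tilde g.$$

**Proof.** We omit the subscript $t$. Shifting $G$ by one position shifts $g$ by two, so we may assume that $a'=1$ and $a\in\{1,2\}$. Write $G_j=G(j)$ and $h=C\tilde G$. Since $\tilde G(3)=\delta^2G_0$,

$$\begin{aligned}
h(0)&=\beta G_0+G_1,&\qquad h(3)&=\delta G_1+\alpha G_2,\\
h(1)&=\delta G_0+\alpha G_1,& h(4)&=\beta G_2+\delta^2G_0,\\
h(2)&=\beta G_1+G_2,& h(5)&=\delta G_2+\alpha\delta^2G_0.
\end{aligned}$$

The sequences $h$ and $g$ agree at $0,1,2,3$. Observe that

$$(\alpha\beta-\delta)G_1=\beta h(1)-\delta h(0)=\alpha h(2)-h(3).$$

If $a=1$, the middle expression is nonpositive, and if $a=2$, the last one is. By (10), $G_1\le0$. We then get $G_0,G_2\ge0$ from $h(0),h(2)\ge0$ if $a=1$, and from $h(1),h(3)\ge0$ if $a=2$. Thus $G$ has a valley at 1.

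Both $h$ and $\tilde g$ are multiplied by $\delta^2$ when the index increases by 6, so it suffices to compare them at $0,\dots,5$. They agree at 1 and 2. At 4 and 5,

$$\begin{aligned}
h(4)-\tilde g(4)&=h(4)-\delta h(1)=\beta G_2-\alpha\delta G_1\ge0,\\
h(5)-\tilde g(5)&=h(5)-\delta h(2)=\alpha\delta^2G_0-\beta\delta G_1\ge0.
\end{aligned}$$

At 0 and 3, we use the identity

$$h(3)-\delta h(0)=\alpha h(2)-\beta h(1).$$

If $a=1$, its right-hand side is nonnegative and $h(0)=\tilde g(0)$, so $h(3)\ge\delta h(0)=\tilde g(3)$. If $a=2$, its right-hand side is nonpositive and $h(3)=\tilde g(3)$, so $h(0)\ge h(3)/\delta=\tilde g(0)$. □

We can now write the formulation. Let $B=2^\kappa$ with $\kappa\ge1$, let $L\ge1$, and set $D=\kappa L$ and $N=2^D=B^L$. Group the $D$ rounds into $L$ layers by setting

$$\Gamma_e:=C_{e\kappa}\,C_{e\kappa+1}\cdots C_{(e+1)\kappa-1},\qquad0\le e<L.$$

Layer $e$ has a vector $\mathbf u_e\ge\mathbf 0$ of $3B$ variables. For a sequence $g$, write $\langle g,\mathbf u_e\rangle:=\sum_{j=0}^{3B-1}g(j)u_{e,j}$. Let $\tilde{\mathbf v}$ be the vector sequence whose coordinates belong to $\mathcal P_D$ and which agrees with $\mathbf v_D$ at $0,1,2$. Consider the system

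$$\langle G,\mathbf u_{e+1}\rangle=\langle\Gamma_eG,\mathbf u_e\rangle\qquad\text{for all }G\in\mathcal P_{(e+1)\kappa},\quad0\le e\le L-2, \tag{12}$$

$$\bigl(1,\ s(\mathbf u),\ z(\mathbf u)\bigr)=\langle\Gamma_{L-1}\tilde{\mathbf v},\mathbf u_{L-1}\rangle. \tag{13}$$

It is enough to impose (12) on a basis of $\mathcal P_{(e+1)\kappa}$, which gives three rows for each $e$. The first coordinate of (13) is one more row, and the other two define the map to the plane.

**Proposition 5** *For every $q>1$, every power of two $B\ge2$ and every $L\ge1$, system (12)–(13) is a $(q,B^L)$-formulation with $3L-2$ rows and $3BL$ columns.*

**Proof.** *Boundedness and (F3).* Every entry of $\Gamma_{L-1}\tilde{\mathbf v}$ is a combination of $\mathbf v_D(0)$, $\mathbf v_D(1)$ and $\mathbf v_D(2)$ with nonnegative coefficients, not all zero. By Lemma 2, the first coordinate of (13) has positive coefficients and bounds $\mathbf u_{L-1}$. The same lemma gives

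$$q^{-2N}\le s(\mathbf u)\le q^{2N}. \tag{14}$$

Taking a strictly positive $G$ in (12) bounds $\mathbf u_e$ in terms of $\mathbf u_{e+1}$.

*(F1).* Let $\mathcal R_e$ be the space of sequences satisfying $g(j+3B)=\delta_{e\kappa}^B\,g(j)$ for all $j$. It contains $\mathcal P_{e\kappa}$. It also contains $\Gamma_e\mathcal P_{(e+1)\kappa}$. Indeed, $\delta_{(e+1)\kappa}=\delta_{e\kappa}^B$, and a cutting operator turns a relation $G(j+p)=\lambda G(j)$ into $g(j+2p)=\lambda g(j)$.

Fix $0\le i\le N$. The value $(\Gamma_0\cdots\Gamma_{e-1}g)(i)$, read as $g(i)$ when $e=0$, is a fixed nonnegative combination of finitely many entries of $g$. On $\mathcal R_e$, each entry is a fixed positive multiple of one of $g(0),\dots,g(3B-1)$. Hence there is a vector $\mathbf u_e\ge\mathbf 0$ with

$$\langle g,\mathbf u_e\rangle=(\Gamma_0\cdots\Gamma_{e-1}g)(i)\qquad\text{for all }g\in\mathcal R_e.$$

With these vectors, both sides of (12) equal $(\Gamma_0\cdots\Gamma_eG)(i)$, and the right-hand side of (13) equals $(C_0\cdots C_{D-1}\tilde{\mathbf v})(i)$.

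By (11), entries $0,\dots,2p+1$ of $C_tG$ depend only on entries $0,\dots,p+1$ of $G$. Since $i\le2^D$, the right-hand side of (13) depends only on entries $0,1,2$ of $\tilde{\mathbf v}$. We may therefore replace $\tilde{\mathbf v}$ by $\mathbf v_D$. By Lemma 2, the result is $\mathbf v_0(i)=(1,\mathbf p_i)$.

*(F2).* Fix $0\le i\le N$. Let $\hat\ell$ be the linear function on $\mathbb R^3$ with $\hat\ell(1,s,z)=\ell_i(s,z)$, and let $g_t(j):=\hat\ell(\mathbf v_t(j))$. By Lemma 2, $g_t=C_tg_{t+1}$. The sequence $g_0$ is nonnegative and vanishes at $a_0:=\max\{i,1\}$, so it has a valley there. By Lemma 3, $g_t$ has a valley at $a_t:=\lceil a_0/2^t\rceil$.

Let $\tilde g_t\in\mathcal P_t$ agree with $g_t$ at $a_t-1,a_t,a_t+1$. Then $\tilde g_0\ge0$. Since $a_D=1$, we also have $\tilde g_D=\hat\ell(\tilde{\mathbf v})$. Lemma 3 gives $C_t\tilde g_{t+1}\ge\tilde g_t$. Because cutting preserves inequalities, $\Gamma_e\tilde g_{(e+1)\kappa}\ge\tilde g_{e\kappa}$. For any feasible $\mathbf u$, we alternate this inequality with (12):

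$$\begin{aligned}
\ell_i(s(\mathbf u),z(\mathbf u))&=\langle\Gamma_{L-1}\tilde g_{L\kappa},\mathbf u_{L-1}\rangle\ \ge\ \langle\tilde g_{(L-1)\kappa},\mathbf u_{L-1}\rangle\\
&=\langle\Gamma_{L-2}\tilde g_{(L-1)\kappa},\mathbf u_{L-2}\rangle\ \ge\ \cdots\ \ge\ \langle\tilde g_0,\mathbf u_0\rangle\ \ge\ 0.
\end{aligned}$$

This proves (F2). □

Our main result follows.

**Proposition 6** *Let $B\ge2$ be a power of two, let $L\ge1$ and $1\le k<B^L$ be integers, and let $0<r<1$.*

*a) There are a bounded linear program with $3L-2$ rows and $3BL$ columns and a feasible starting solution from which Algorithm LFP, breaking ties in favor of the smallest sum, gives*

$$\frac{s^1}{s^{k+1}}=r,\qquad\frac{\mu^{k+1}}{\mu^1}=(1-r^{1/k})^k.$$

*b) For every $\varepsilon>0$, there are a bounded program of the same size and a feasible starting solution from which every tie-breaking rule gives*

$$\frac{s^1}{s^{k+1}}=r,\qquad\frac{\mu^{k+1}}{\mu^1}\ge(1-\varepsilon)(1-r^{1/k})^k.$$

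**Proof.** Let $N=B^L$. For $1<q\le r^{-1/k}$, set $\eta:=q(1-rq^k)/(1-r)\ge0$, so that $q-\eta=r(q^{k+1}-\eta)$. Whenever $\eta<q^{-2N}$, Proposition 5, Lemma 1 and Proposition 3 give a program of the stated size whose run satisfies (7). Since $k+1\le N$,

$$\frac{s^1}{s^{k+1}}=r,\qquad\frac{\mu^{k+1}}{\mu^1}=r(q-1)^k.$$

For a), take $q=r^{-1/k}$. Then $\eta=0$ and $r(q-1)^k=(1-r^{1/k})^k$. For b), take $q$ slightly smaller. By continuity, $0<\eta<q^{-2N}$, and $r(q-1)^k$ is as close to $(1-r^{1/k})^k$ as we wish. □

By Proposition 1, the factor $1-\varepsilon$ cannot be removed in a run without ties.

**Corollary 2** *Let $k\ge1$ and $0<r<1$.*

*a) The smallest number of variables of a bounded program on which some run attains (1) with these values lies between $\log_2(k+1)$ and $6\lceil\log_2(k+1)\rceil$.*

*b) If $L=\lceil m/3\rceil$, $n\ge6L$ and $k\le(n/(6L))^L$, then both parts of Proposition 6 hold with at most $m$ rows and $n$ columns.*

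**Proof.** For a), use Proposition 2, and Proposition 6 with $B=2$. For b), note that $3L-2\le m$. The largest power of two $B$ with $3BL\le n$ satisfies $B\ge2$ and $B>n/(6L)$, so $k<B^L$. □

For instance, $B=4$ and $L=10$ give programs with 28 rows and 120 columns that attain (1) at $k=10^6$, for any prescribed $r$.

#### A numerical example

Take $q=2$, so that $\mathbf p_i=(2^i,-i)$, and let $B=L=2$. Then $(\alpha_0,\beta_0,\delta_0)=(4,5,2)$ and $(\alpha_1,\beta_1,\delta_1)=(6,9,4)$. Write $\mathbf u$ and $\mathbf u'$ for the two layers. Constraints (12) read

$$\begin{aligned}
u'_0+4u'_3&=5u_0+2u_1+4u_4+16u_5,\\
u'_1+4u'_4&=u_0+4u_1+5u_2+2u_3,\\
u'_2+4u'_5&=u_2+4u_3+5u_4+2u_5.
\end{aligned}$$

Here $\mathbf v_2(i)=(15,\ 4\cdot16^i,\ 11-60i)/900$, and (13) becomes

$$180\begin{pmatrix}1\\s\\z\end{pmatrix}=\begin{pmatrix}30&30&30&30&75&300\\20&80&320&1280&1856&896\\10&-50&-110&-170&-161&124\end{pmatrix}\mathbf u'.$$

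Table 1 lists the first iterates, in the variables used before the rescaling of Lemma 1. In row $i$, the only nonzero variable of the first layer is $u_i=1$. For $k=3$, we find $r=1/8$ and $\mu^4/\mu^1=1/8=(1-r^{1/3})^3$. Each further layer adds three rows and six columns and doubles the number of such iterations.

Table 1: The first iterates for $q=2$.

| $i$ | $\mathbf u'$ | $s^i$ | $z^i$ | $\mu^i$ |
|---|---|---|---|---|
| 0 | $(5,1,0,0,0,0)$ | 1 | 0 | |
| 1 | $(2,4,0,0,0,0)$ | 2 | $-1$ | $-1/2$ |
| 2 | $(0,5,1,0,0,0)$ | 4 | $-2$ | $-1/4$ |
| 3 | $(0,2,4,0,0,0)$ | 8 | $-3$ | $-1/8$ |
| 4 | $(0,0,5,1,0,0)$ | 16 | $-4$ | $-1/16$ |

### 5.3 Encoding length

The coefficients of our examples have many digits. This is unavoidable, because (1) implies weakly polynomial iteration bounds by the usual argument for Newton's method [12, 15]. The construction shows that these bounds also have the right order.

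**Proposition 7** *Over bounded rational programs with $\mathbf b\ne\mathbf 0$ and total binary encoding length at most $\mathcal L$, the worst-case number of improving iterations is $\Theta(\mathcal L)$. Over those that also satisfy $s_{max}\le3s_{min}$, it is $\Theta(\mathcal L/\log\mathcal L)$. The lower bounds hold under every tie-breaking rule.*

**Proof.** The determinant of a rational matrix has encoding length at most twice that of the matrix [16, Theorem 3.2]. By Cramer's rule, each coordinate, the sum and the cost of a basic solution have length $O(\mathcal L)$.

*Upper bounds.* Let $R=s_{max}/s_{min}$, and suppose that iteration $k+2$ is improving. By the proof of Proposition 2, two basic solutions have distinct costs in $[z^\star,z^k)$. Hence

$$|\mu^{k+1}|\ge\frac{z^k-z^\star}{s_{max}}\ge2^{-O(\mathcal L)},\qquad|\mu^1|\le\frac{z^0-z^\star}{s_{min}}\le2^{O(\mathcal L)}.$$

Since $1-r^{1/k}\le(\ln R)/k$, bound (1) yields $(k/\ln R)^k\le2^{O(\mathcal L)}$. As $\ln R=O(\mathcal L)$, we get $k=O(\mathcal L)$. If $R\le3$, we get $k=O(\mathcal L/\log\mathcal L)$.

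*Lower bounds.* Use Proposition 5 with $B=2$, $N=2^L$ and $q=1+1/\nu$, where $\nu\ge1$ is an integer. Let $\Lambda=N\log(\nu+1)$. In (12), choose the basis whose entries at $0,1,2$ are unit vectors. The rows for layer $e$ then have $O(1)$ nonzero coefficients, each of length $O(2^e\log(\nu+1))$. Equation (13) has $O(1)$ coefficients of length $O(\Lambda)$. The formulation therefore has total length $O(\Lambda)$.

To keep this length, we use a slack variable in place of Lemma 1. Let $\eta=q^{-2N}/2$, and choose a power of two $\gamma$ of length $O(\Lambda)$ such that $\gamma\mathbf 1^\top\mathbf u\le\eta$ on $U$. Take $\mathbf x=(\gamma\mathbf u,x')$ with $x'\ge0$, add the row $\mathbf 1^\top\mathbf x=s(\mathbf u)-\eta$, and minimize $z(\mathbf u)$. By (14), no point of $U$ is lost, so the shadow is $\Pi_\eta$. The homogeneous rows (12) are unchanged, and $s$ and $z$ involve only six variables. Hence the length is still $O(\Lambda)$.

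By Proposition 3, every run from cost zero has at least $N$ improving iterations. The choice $\nu=1$ gives length $O(N)$. The choice $\nu=10N$ gives length $O(N\log N)$ and, by (14), $R\le2q^{4N}\le2\exp(0.4)<3$. In each case, take the largest power of two $N$ for which the length is at most $\mathcal L$. □

## 6 Conclusion

We have shown that the super-geometric bound of [4] is exact for every $k$ and $r$, and that $\Theta(\log k)$ variables are necessary and sufficient to attain it. On bounded programs with real data, knowing the number $n$ of variables therefore allows no improvement of the bound until $k$ is exponential in $n$. We have also determined the order of the worst-case number of iterations, both for a fixed number of rows and in terms of the encoding length.

One gap remains. For fixed $m$, equality in (1) can last for a number of iterations of order $n^{\lceil m/2\rceil}$ when $r^{-1/k}=\varphi$, and no run has a larger order. For arbitrary $r$, we reach only order $n^{\lceil m/3\rceil}$, and we do not know whether the third row in each layer is necessary. Our examples also rely on constraint matrices with long entries. They do not exclude better bounds for network flow problems, or for the set partitioning models that motivate Algorithm LFP.
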